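# A Self-Tuning Asynchronous Momentum Algorithm for Diagonally Dominant Problems, Accelerated at the Pointwise Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing totally asynchronous momentum algorithms fix their parameters in advance, and their guarantees scale with the global curvature ratio $L/\mu$. We show that online tuning reduces this dependence to a polylogarithmic one. We consider twice continuously differentiable, strongly convex objectives with diagonally dominant Hessians on a box in $\mathbb R^n$ of diameter $D$. Let $\kappa$ be the largest condition number of the Hessian when its diagonal scaling may be chosen anew at every point. Our algorithm reaches $\infty$-norm error $\epsilon$ in $O(q^5\sqrt\kappa\,\log(D/\epsilon))$ operation cycles, where $q$ is a known upper bound on $\log_2(4nL/\mu)$. It needs neither $\kappa$ nor a delay bound, and each processor sets its step size from its own partial derivative. Messages consist of six numbers, one of which is a counter. Each computation evaluates two local averages, either exactly or from a number of samples polynomial in $2^q$, so the gain is in cycles and communication rather than arithmetic. Lower bounds show that the factor $\sqrt\kappa$ is necessary and that the dependence on $L/\mu$ cannot be removed entirely.

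## I. Introduction

Convex programs in control, learning, and networking are often divided among processors that work and exchange data at irregular times. The most permissive standard timing model is total asynchrony [1], in which delays are finite but obey no bound. Its convergence theory rests largely on diagonal dominance of the Hessian.

Pond, Zhao, and Hale [2] analyzed a family of momentum methods in this model. They measure progress in *operation cycles*, during each of which every processor computes and is heard by its neighbors. Their parameters are constant, and their bound is of order at least $(L/\mu)\log(1/\epsilon)$ cycles. They leave open whether changing the parameters online can make convergence faster.

There is a natural target for such tuning. For a constant Hessian, one chooses the best step size for each processor and adds momentum, and the cost is the square root of the rescaled condition number. For a varying Hessian, one would like the same cost with the rescaling chosen separately at each point. The obstacle is that step sizes define the metric in which momentum is stored. The usual proofs of acceleration lose a factor whenever that metric changes, and here it may change substantially at every step.

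We reach this target up to logarithmic factors. Each processor averages the objective over a small perturbation of its variable, and it makes the perturbation *narrower when its momentum is larger*. This coupling exactly cancels the effect of changing step sizes on a Lyapunov function. A second argument shows that perturbations of width $\sigma$ displace the limit by only $O(\sigma\sqrt\kappa\log(nL/\mu))$ in the $\infty$-norm. The square root in that estimate permits perturbations wide enough for acceleration.

### A. Summary of Main Contributions

For strongly convex, diagonally dominant problems on a box (Assumptions 1–3), we give:

- A totally asynchronous momentum algorithm with locally tuned step sizes, whose only global inputs are $D$ and $q$ (Algorithm 1).
- A linear rate of $O(q^5\sqrt\kappa)$ cycles per halving of the error. More precisely, each halving is charged only for the conditioning at the corresponding distance from the minimizer (Theorem 3).
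- A variant with exact averages that does not need $q$, at the price of an arbitrarily small increase in the exponent of $\kappa$ and larger logarithmic terms (Corollary 1).
- An implementation by sampling, and lower bounds that hold for all algorithms on the network (Theorems 4 and 5).

### B. Related Work

Totally asynchronous heavy ball and Nesterov methods appear in [3], [4] and are unified in [2]. For linear systems, the parameters for which [5] proves asynchronous convergence exclude those that are optimal synchronously. The accelerated method of [6] has rates that depend on the size of the delay.

Two known guarantees are closest to ours. First, if the absolute off-diagonal sum in each Hessian row is always at most $\delta<1$ times the diagonal entry, then exact coordinate minimization contracts by $\delta$ per cycle, by the theory in [1]. Min-sum message passing has the same factor on pairwise problems [7]. These bounds are pointwise but not accelerated. Second, Nesterov's method [8], run through a synchronizer [9], is accelerated but uses one scaling for the whole domain. Our bound is both pointwise and accelerated. In particular, it replaces $1/(1-\delta)$ by its square root, up to the factor $q^5$.

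The centralized methods of [10], [11] learn coordinatewise step sizes and compete with gradient descent under the best fixed scaling. YellowFin [12] tunes momentum from local quadratic models. We know of no earlier accelerated guarantee in terms of the pointwise scaled condition number for this class of objectives.

Several ingredients are borrowed. Dividing momentum by estimated curvature and clipping the result is the idea of Sophia [13], and our Lyapunov function resembles that of [14]. The momentum-dependent perturbation is modeled on Sherman's area-convex regularizer for bilinear games [15], [16], combined with randomized smoothing [17], [18]. Lemma 5 uses exponential test functions and a Stroock–Varopoulos type inequality, as in heat kernel estimates [19]. The counters form Awerbuch's synchronizer [9], and the restart schedule is in the spirit of [20]. The lower bounds adapt the chain constructions of [8], [21].

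## II. Preliminaries and Problem Statements

### A. Notation

We write $\Pi_I$ for projection onto an interval or box $I$, $\mathbf 1_i$ for the $i$th unit vector, and $\circ$ for the entrywise product. The diagonal part of a matrix $A$ is $\operatorname{diag}A$. We set $\nabla_if=\partial f/\partial x_i$ and $H=\nabla^2f$. Constants in $O(\cdot)$ are absolute.

### B. The Generalized Momentum Algorithm

The algorithm of [2] is built from the update

$$x(l+1)=\Pi_{\mathcal X}\big[x(l)-\gamma\nabla f\big(x(l)+\lambda d(l)\big)+\beta d(l)\big],\qquad d(l)=x(l)-x(l-1).$$

Let $\mu$ be its dominance margin and $L$ the largest diagonal Hessian entry. The factor per cycle in [2, Theorem 3] is at least $1-\gamma\mu+2(\beta-\lambda\gamma\mu)$. All admissible parameters there satisfy $\gamma<1/L$ and $\beta\ge\lambda\gamma\mu$, so this factor exceeds $1-\mu/L$.

### C. Problem Statements

Processors $\mathcal V=\{1,\dots,n\}$ communicate over an undirected graph, and $\mathcal V_i$ is the set of neighbors of $i$. They seek the minimizer $x^\star$ of $f$ over $\mathcal X$. Processor $i$ owns $x_i$ and can evaluate $\nabla_if$, which depends only on $x_i$ and on $x_j$ for $j\in\mathcal V_i$. A processor that owns several coordinates runs one copy of the algorithm for each.

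**Problem 1.** Design a totally asynchronous momentum algorithm whose parameters are set online from local information.

**Problem 2.** Prove that its rate is governed by the square root of the pointwise scaled condition number.

**Problem 3.** Bound from above and below the number of operation cycles needed to reach error $\epsilon$.

## III. Totally Asynchronous Self-Tuning Momentum Method

This section solves Problem 1. We develop two synchronous methods and then remove the common clock.

**Assumption 1.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is a compact interval with length in $(0,D]$.

**Assumption 2.** The function $f$ is twice continuously differentiable on $\mathcal X$.

**Assumption 3.** There are $L\ge\mu>0$ such that, for all $x\in\mathcal X$ and $i\in\mathcal V$,

$$H(x)\succeq\mu I,\qquad \sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le L.$$

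By Gershgorin's theorem, the $\mu$-diagonal dominance assumed in [2] implies Assumption 3. Assumption 3 in turn gives $H\preceq2\operatorname{diag}H\preceq2LI$. The processors know $D$ and an integer $q$ with

$$2^q\ge4nL/\mu.\tag{1}$$

**Definition 1.** The *pointwise condition number* $\kappa(x)$ is the least number such that $\kappa(x)H(x)\succeq\operatorname{diag}H(x)$. We put $\kappa=\max_{x\in\mathcal X}\kappa(x)$.

We have $1\le\kappa(x)\le L/\mu$, and $\kappa\le1/(1-\delta)$ for $\delta$ as in Section I-B. Up to a factor of two, $\kappa(x)$ is the best condition number of $H(x)$ under diagonal scaling (cf. [22]). Indeed, if $Q$ is diagonal and $Q/t\preceq H\preceq Q$, then $\operatorname{diag}H\preceq Q\preceq tH$. Conversely, $Q=2\operatorname{diag}H$ achieves $t=2\kappa(x)$.

### A. The Single-Box Synchronous Method

The inputs are a box $B\subseteq\mathcal X$ with side lengths in $(0,R]$ and a guess $a\ge1$ for $\sqrt\kappa$. Set

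$$\sigma=\frac1{200aq},\qquad\theta=\frac{\sigma}{128q},\qquad N=\Big\lceil\frac{q+5}{\theta}\Big\rceil,\qquad J=q+9,\qquad\eta=2^{-q-8}.$$

Let $c$ be the center of $B$, and write the half-length of its $i$th side as $(1+2\sigma)\rho_i$. The iterates lie in the inner box $\mathcal I=\prod_i\mathcal I_i$, where $\mathcal I_i=[c_i-\rho_i,c_i+\rho_i]$.

Let $\xi_1,\dots,\xi_n$ be independent, with density proportional to $(1-t^2)^{q-1}$ on $[-1,1]$. For $x,v\in\mathcal I$, define

$$s_i(v_i)=\sigma\rho_i+\theta\,\frac{\rho_i^2-(v_i-c_i)^2}{2\rho_i},\qquad z=x+s(v)\circ\xi,\qquad\Psi(x,v)=\mathbb E f(z).\tag{2}$$

Since $\sigma\rho_i\le s_i<2\sigma\rho_i$, the point $z$ lies in $B$. Processor $i$ uses the quantities

$$g_i(x,v)=\mathbb E\,\nabla_if(z),\qquad w_i(x,v)=\mathbb E[\xi_i\nabla_if(z)],\qquad m_i(x,v)=\frac{\theta\,w_i(x,v)}{\rho_i}.\tag{3}$$

To compute them it needs only the pairs $(x_j,s_j)$ of itself and its neighbors. The next lemma shows that $m_i$ measures the local curvature $h_i(x,v)=\mathbb E H_{ii}(z)$.

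**Lemma 1.** Under Assumptions 1–3 and (1), for all $x,v\in\mathcal I$,

$$w_i\ge\frac{s_ih_i}{8q},\qquad16\theta^2h_i\le m_i\le128\theta^2h_i.$$

The function $\Psi$ is $\mu$-strongly convex in $x$ and concave in $v$, with $\nabla_x\Psi=g$ and $\partial\Psi/\partial v_i=-m_i(v_i-c_i)$.

*Proof.* See Appendix A. ∎

The state of the method is a point $x\in\mathcal I$ and a momentum $p\in\mathbb R^n$. The *ideal step* is the solution of

$$x^+=(1-\theta)x+\theta v^+,\qquad p^+=(1-\theta)p+\theta g(x^+,v^+),\qquad v_i^+=\Pi_{\mathcal I_i}\Big[c_i-\frac{p_i^+}{m_i(x^+,v^+)}\Big].\tag{4}$$

If $m_i$ were constant and the projection inactive, eliminating $p$ and $v$ would give

$$x_i^+=x_i+(1-\theta)^2(x_i-x_i^-)-\theta^2(x_i-c_i)-\frac{\theta^2}{m_i}\,g_i(x^+,v^+),$$

where $x^-$ is the previous iterate. Thus (4) has momentum parameter $(1-\theta)^2$, and the step size of processor $i$ is of order $1/h_i$.

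The vector $v^+$ in (4) is a fixed point of the map $M_{x,p}:\mathcal I\to\mathcal I$ given by

$$[M_{x,p}(v)]_i=\Pi_{\mathcal I_i}\Big[c_i-\frac{(1-\theta)p_i+\theta g_i(\tilde x,v)}{m_i(\tilde x,v)}\Big],\qquad\tilde x=(1-\theta)x+\theta v.$$

**Lemma 2.** Under Assumptions 1–3 and (1), $M_{x,p}$ is an $\infty$-norm contraction with factor $1/2$ for every $x\in\mathcal I$ and $p\in\mathbb R^n$. Hence (4) has exactly one solution.

*Proof.* See Appendix B. ∎

By Brouwer's theorem there is a point $\bar x\in\mathcal I$ such that

$$\bar x_i=\Pi_{\mathcal I_i}\big[c_i-\bar g_i/m_i(\bar x,\bar x)\big]\quad\text{for all }i,\qquad\bar g=g(\bar x,\bar x).\tag{5}$$

Fix such a point and define

$$U(x,p)=\max_{v\in\mathcal I}\big\{\Psi(x,v)-\langle p,v-\bar x\rangle\big\}-\Psi(\bar x,\bar x)-\langle\bar g,x-\bar x\rangle.$$

**Lemma 3.** Under Assumptions 1–3 and (1), $U(x,p)\ge\frac\mu2\|x-\bar x\|_2^2$, and the ideal step satisfies $U(x^+,p^+)\le(1-\theta)U(x,p)$.

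*Proof.* See Appendix C. ∎

Lemma 3 contains no term for changes in the step sizes. Its limit, however, is $\bar x$ rather than $x^\star$. The next theorem bounds the difference, and it is the only result that uses the condition number directly.

**Theorem 1.** Let Assumptions 1–3 and (1) hold. If $x^\star\in B$ and $\kappa(x)\le a^2$ on $B$, then $\|\bar x-x^\star\|_\infty\le25aq\sigma R=R/8$.

*Proof.* See Appendices D and E. ∎

The single-box method, denoted $\mathrm{Phase}(B,R,a)$, is as follows.

1. Set $x=v=c$ and $p=0$.
2. Repeat $N$ times:
   - Apply $v\leftarrow M_{x,p}(v)$ a total of $J$ times.
   - Set $x\leftarrow(1-\theta)x+\theta v$, and then $p\leftarrow(1-\theta)p+\theta g(x,v)$.
3. Return $B'=\{y\in B:\|y-x\|_\infty\le R/4\}$.

A *round* is one evaluation of (3) by all processors. A phase takes $N(J+1)=O(aq^4)$ rounds. It always returns a box $B'\subseteq B$ with side lengths in $(0,R/2]$. We allow (3) to be replaced by estimates that satisfy

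$$|\hat g_i-g_i|\le\theta\eta\mu R,\qquad|\hat w_i-w_i|\le\eta w_i/8.\tag{6}$$

**Theorem 2.** Under the hypotheses of Theorem 1, if all estimates satisfy (6), then $x^\star\in B'$.

*Proof.* See Appendix F. ∎

### B. The Restarted Synchronous Method

We avoid testing whether a guess $a$ is large enough by trying the guesses in decreasing order. The boxes are nested, so a late guess that is too small cannot undo earlier progress.

The method runs epochs $T=1,2,4,\dots$. Epoch $T$ starts from $B_0=\mathcal X$ and computes

$$B_r=\mathrm{Phase}\big(B_{r-1},\;2^{1-r}D,\;\min\{T/r,2^q\}\big),\qquad r=1,\dots,T.\tag{7}$$

Processor $i$ then sets its *estimate* $\hat x_i$ to the midpoint of the $i$th side of $B_T$. It keeps this value until the next epoch ends. Initial estimates are arbitrary points of $\mathcal X_i$.

Number the rounds $l=0,1,2,\dots$. The index $l$ determines the epoch, the phase, and the position within the phase. In round $l$, processor $i$ needs from neighbor $j$ only the pair

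$$\pi_j(l)=\big((1-\theta)x_j+\theta v_j,\;s_j(v_j)\big),$$

formed from the state of $j$ at the start of that round.

### C. The Totally Asynchronous Algorithm

Let $K^i$ be the set of times at which processor $i$ computes. Each processor has a counter $l_i$, initially zero. From each neighbor it stores the received message with the largest counter.

**Algorithm 1.** At every time $k\in K^i$, processor $i$ does the following.

1. If it holds a message with counter at least $l_i$ from every neighbor, it executes its part of round $l_i$ of (7) and increments $l_i$.
2. It sends $\big(l_i,\pi_i(l_i),\pi_i(l_i-1),\hat x_i\big)$ to its neighbors, omitting the earlier pair if $l_i=0$.

A processor that is ahead of a neighbor skips step 1 until the necessary data arrive. No bound on that wait is required.

## IV. Convergence Analysis

This section solves Problem 2. As in [2], an operation cycle ends once every processor has computed since the previous cycle ended and all of its neighbors have received a resulting message. Let $\mathrm{ops}(k)$ be the number of cycles completed by time $k$.

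**Assumption 4.** Every processor computes infinitely often, and every directed link delivers messages sent at arbitrarily late times.

Consequently $\mathrm{ops}(k)\to\infty$.

**Lemma 4.** Each round executed by Algorithm 1 has the same result as in the synchronous method. If $\mathrm{ops}(k)\ge1$, then all counters at time $k$, including those in stored messages, are at least $\mathrm{ops}(k)-1$.

*Proof.* See Appendix G. ∎

Define

$$\kappa_r=\max\{\kappa(x):x\in\mathcal X,\ \|x-x^\star\|_\infty\le2^{1-r}D\},$$

so that $\kappa=\kappa_1\ge\kappa_2\ge\cdots$. Our main result is the following.

**Theorem 3.** Let Assumptions 1–4 and (1) hold, and let the averages (3) be exact or satisfy (6). There is an absolute constant $C$ such that, for every integer $P\ge1$,

$$\mathrm{ops}(k)\ge Cq^5\sum_{r=1}^P\sqrt{\kappa_r}\quad\Longrightarrow\quad\|\hat x(k)-x^\star\|_\infty\le2^{-P}D.$$

The same bound holds for the copies of $\hat x_j$ stored by the neighbors of $j$. In particular, for all $k$,

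$$\|\hat x(k)-x^\star\|_\infty\le2D\cdot2^{-\mathrm{ops}(k)/(Cq^5\sqrt\kappa)}.$$

*Proof.* See Appendix H. ∎

If $\kappa$ is known, one can run consecutive phases with $a=\sqrt\kappa$, and Theorem 2 then gives $q^4$ in place of $q^5$. At the other extreme, the input $q$ can be dropped.

**Corollary 1.** Let Assumptions 1–4 hold, let the averages be exact, and fix $\nu\ge1$. In phase $r$ of epoch $T$, use

$$a=(T/r)^{\nu/(\nu+4)},\qquad q=1+\big\lceil(T/r)^{1/(\nu+4)}\big\rceil.$$

Then the error is at most $2^{-P}D$ after $O(S\log 2S)$ cycles, where

$$S=\sum_{r=1}^P\Big(\sqrt{\kappa_r}+\log_2^{\nu}(4nL/\mu)\Big)^{1+4/\nu}.$$

This variant uses no information about $n$, $\mu$, $L$, or $\kappa$.

*Proof.* See Appendix H. ∎

## V. Operation Complexity

We now solve Problem 3. For polynomial $f$, the averages (3) have closed forms in the moments of $\xi$. For a sum of pairwise terms, they are sums of integrals in at most two variables. In general they can be sampled, with no randomness shared between processors.

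**Theorem 4.** Let Assumptions 1–4 and (1) hold, and let $\zeta\in(0,1)$. Algorithm 1 can be implemented with $2^{O(q)}\log((l+2)/\zeta)$ evaluations of $\nabla_if$ by processor $i$ in round $l$, all at points of $\mathcal X$, so that the following holds with probability at least $1-\zeta$. For every $\epsilon\in(0,D)$, the $\infty$-norm error is at most $\epsilon$ at all times after

$$O\big(q^5\sqrt\kappa\,\lceil\log_2(D/\epsilon)\rceil\big)$$

operation cycles.

*Proof.* See Appendix I. ∎

The next theorem covers every deterministic or randomized algorithm in which processor $i$ accesses the objective only through $\nabla_if$ and messages follow the edges. Local computation and message length are unrestricted, and $\mu$, $L$, and $\kappa$ may be known.

**Theorem 5.** Let $\kappa_0\ge9$, let $t\ge0$ be an integer, and consider a path of $n=t+2$ processors with $\mathcal X=[-1,1]^n$. In each case below, every such algorithm has a quadratic instance satisfying Assumptions 1–3 and $\kappa\le\kappa_0$ on which its error after $t$ synchronous cycles is at least $\chi^{t+1}$ with probability at least $1/2$.

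1. $\chi=1-\sqrt{2/(\kappa_0-1)}$, and the instance has $L/\mu\le2\kappa_0$.
2. $\chi=1-4/(\kappa_0-1)$, and the instance has $L/\mu\le2^{t+2}\kappa_0$.

*Proof.* See Appendix J. ∎

By case 1, Theorem 4 is optimal in the worst case up to the factor $q^5$. Case 2 with $t=\lfloor\kappa_0\rfloor$ leaves a constant error. Therefore no bound of the form $\sqrt\kappa\,\mathrm{polylog}(n\kappa D/\epsilon)$ is possible, and some dependence on $L/\mu$ must remain.

## VI. Example

We compare guarantees on one family of objectives; no simulations are reported. For $b\ge1$, positive coefficients $A_{ji}$, and strongly convex $C^2$ functions $\varphi_i$, let

$$f(x)=\sum_j\Big(\sum_iA_{ji}e^{bx_i}\Big)^{1/b}+\sum_i\varphi_i(x_i).$$

This form arises in entropic unbalanced optimal transport [23] after one set of dual variables is eliminated.

A term $F$ of the first sum has gradient $Fu$ for a probability vector $u$. Its Hessian has entries $F\,(b\,u_i[i=j]-(b-1)u_iu_j)$. The off-diagonal entries are nonpositive, row $i$ sums to $Fu_i$, and the diagonal entry is at most $bFu_i$. Hence Assumption 3 holds and $\kappa\le b$, whatever the coefficients and the functions $\varphi_i$ are.

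Now take $\mathcal X=[-1,1]^2$, one term with unit coefficients, and $\varphi_i(t)=b^{-d}t^2/2$ for a fixed $d\ge2$. Then $H_{11}(0,0)\ge1/2$, while $H_{11}(-1,1)\le2b^{-d}$ for large $b$. Every fixed diagonal scaling therefore leaves a global curvature ratio of at least $b^d/4$. The resulting bounds are as follows.

| Method | Order of the bound on cycles per halving |
|---|---|
| Generalized momentum [2] | at least $b^d$ |
| Synchronized Nesterov method with the best fixed scaling | at least $b^{d/2}$ |
| Exact coordinate minimization | $b$ |
| Algorithm 1 | $\sqrt b\,\log^5b$ |

## VII. Conclusion

For strongly convex, diagonally dominant problems on a box, local online tuning attains the square root of the pointwise condition number without delay bounds. The number of operation cycles is worst-case optimal up to logarithmic factors. The constants and the sampling cost are large, and we do not claim a practical speed-up. It remains open whether the same rate can be achieved with only polylogarithmically many partial derivatives per processor in each cycle.

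## Appendix

### A. Proof of Lemma 1

Since $f$ is $C^2$ and $\xi$ is bounded, we may differentiate twice under the expectation. The derivative of $(1-t^2)^q$ is $-2qt(1-t^2)^{q-1}$, so integration by parts in $\xi_i$ gives Stein's identity

$$w_i=\frac{s_i}{2q}\,\mathbb E\big[(1-\xi_i^2)H_{ii}(z)\big].$$

For $u\ge0$ we have $1-(2^{-1/2}+u)^2\le(1-u^2)/2$. Comparing the density at $2^{-1/2}+u$ with the density at $u$ gives

$$\mathbb P(\xi_i^2>1/2)\le2^{1-q}\le\mu/(2L).$$

Because $h_i\ge\mu$, it follows that

$$h_i\ge\mathbb E\big[(1-\xi_i^2)H_{ii}(z)\big]\ge\tfrac12(h_i-\mu/2)\ge h_i/4.$$

Thus $s_ih_i/(8q)\le w_i\le s_ih_i/(2q)$. The bounds on $m_i$ follow from $\sigma\le s_i/\rho_i\le2\sigma$ and $\sigma=128q\theta$.

Strong convexity in $x$ and the identity $\nabla_x\Psi=g$ are inherited from $f$. We also have

$$s_i'=-\theta(v_i-c_i)/\rho_i,\qquad|s_i'|\le\theta,\qquad s_i''=-\theta/\rho_i.$$

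Hence $\partial\Psi/\partial v_i=s_i'w_i=-m_i(v_i-c_i)$. For a direction $d$, put $y=s'\circ d\circ\xi$. Using $H\preceq2\operatorname{diag}H$, the second derivative of $\Psi$ in $v$ along $d$ is

$$\mathbb E[y^TH(z)y]-\sum_im_id_i^2\le\sum_i(2\theta^2h_i-m_i)d_i^2\le0.\qquad∎$$

### B. Proof of Lemma 2

Move $v$ along a segment in $\mathcal I$ with velocity $d$. The point $z=\tilde x+s(v)\circ\xi$ has velocity $\theta d+s'\circ d\circ\xi$, whose $\infty$-norm is at most $2\theta\|d\|_\infty$. The absolute sum of row $i$ of $H$ is at most $2H_{ii}$. Therefore

$$|\dot g_i|\le4\theta h_i\|d\|_\infty,\qquad|\dot w_i|\le4\theta h_i\|d\|_\infty.\tag{8}$$

Let $y_i=((1-\theta)p_i+\theta g_i)/m_i$. Where $|y_i|>\rho_i$, the projected value $\Pi_{\mathcal I_i}[c_i-y_i]$ is locally constant. Where $|y_i|\le\rho_i$, Lemma 1 gives

$$|\dot y_i|\le\frac{\theta|\dot g_i|+\rho_i|\dot m_i|}{m_i}=\frac{\theta(|\dot g_i|+|\dot w_i|)}{m_i}\le\frac{8\theta^2h_i}{16\theta^2h_i}\|d\|_\infty=\frac12\|d\|_\infty.$$

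Integrating along the segment proves the claim. ∎

### C. Proof of Lemma 3

Choosing $v=\bar x$ in the definition of $U$ and using strong convexity gives the lower bound.

By Lemma 1, the function $v\mapsto\Psi(x^+,v)-\langle p^+,v\rangle$ is concave. Its $i$th partial derivative at $v^+$ is $m_i(c_i-p_i^+/m_i-v_i^+)$, where $m_i=m_i(x^+,v^+)$. By (4), this lies in the normal cone of $\mathcal I_i$ at $v_i^+$. So $v^+$ attains the maximum in $U(x^+,p^+)$.

The same argument applied to (5) shows that $\bar x$ maximizes $\Psi(\bar x,v)-\langle\bar g,v\rangle$ over $\mathcal I$. Hence

$$\Psi(\bar x,v^+)\le\Psi(\bar x,\bar x)+\langle\bar g,v^+-\bar x\rangle.\tag{9}$$

Apply the gradient inequality for $\Psi(\cdot,v^+)$ at $x^+$ to the points $x$ and $\bar x$, with weights $1-\theta$ and $\theta$. This gives

$$\Psi(x^+,v^+)-\theta\langle g(x^+,v^+),v^+-\bar x\rangle\le(1-\theta)\Psi(x,v^+)+\theta\Psi(\bar x,v^+).$$

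Subtract $(1-\theta)\langle p,v^+-\bar x\rangle$ from both sides and use (9):

$$\Psi(x^+,v^+)-\langle p^+,v^+-\bar x\rangle\le(1-\theta)\big[\Psi(x,v^+)-\langle p,v^+-\bar x\rangle\big]+\theta\Psi(\bar x,\bar x)+\theta\langle\bar g,v^+-\bar x\rangle.$$

The left side is the maximum in $U(x^+,p^+)$, and the bracket is at most the maximum in $U(x,p)$. Substituting $\theta(v^+-\bar x)=(x^+-\bar x)-(1-\theta)(x-\bar x)$ yields $U(x^+,p^+)\le(1-\theta)U(x,p)$. ∎

### D. A Technical Lemma

**Lemma 5.** Let $a\ge1$ and $\tau=1/(12a)$. Let $A\in\mathbb R^{n\times n}$ be symmetric, with

$$\sum_{j\ne i}|A_{ij}|\le A_{ii},\qquad\mu\le A_{ii}\le L,\qquad a^2A\succeq\operatorname{diag}A.$$

If $\|u\|_\infty\le\tau$ and $\|e\|_\infty\ge\ln(4nL/\mu)$, then $y=A(e+u)$ satisfies

$$\Sigma:=\sum_i\big(y_i\sinh e_i-\tau|y_i|\cosh e_i\big)>0.$$

*Proof.* Write $A=\sum\omega\,dd^T$ as a sum over *links* with weights $\omega\ge0$, and attach two numbers $t_1,t_2$ to each link:

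- For $i<j$, take $\omega=|A_{ij}|$, $d=\mathbf 1_i+\operatorname{sign}(A_{ij})\mathbf 1_j$, $t_1=e_i$, and $t_2=-\operatorname{sign}(A_{ij})e_j$.
- For each $i$, take $\omega=A_{ii}-\sum_{j\ne i}|A_{ij}|$, $d=\mathbf 1_i$, $t_1=e_i$, and $t_2=0$.

For each link, put $t=t_1-t_2=d^Te$, $t'=d^T(e+u)$, and $W=\cosh t_1+\cosh t_2$. Then $|t'-t|\le2\tau$, and

$$\sum_id_i\sinh e_i=\sinh t_1-\sinh t_2=W\tanh(t/2),\qquad\sum_i|d_i|\cosh e_i\le W.$$

Since $y=\sum\omega t'd$, we obtain

$$\Sigma\ge\sum\omega W\big(t'\tanh(t/2)-\tau|t'|\big).\tag{10}$$

We claim that

$$t'\tanh(t/2)-\tau|t'|\ge\tfrac12t\tanh(t/2)-8\tau^2.\tag{11}$$

By symmetry, assume $t\ge0$. Because $\tanh(t/2)\le t/2$, the left side is at least $t\tanh(t/2)-2\tau t-2\tau^2$. It thus suffices to show that $\frac12t\tanh(t/2)-2\tau t\ge-6\tau^2$. For $t\ge1$ this holds because $\tanh(t/2)\ge1/3\ge4\tau$. For $t\le1$ we have $\tanh(t/2)\ge t/3$, and $t^2/6-2\tau t\ge-6\tau^2$. This proves (11).

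Next, the Cauchy–Schwarz inequality and $\cosh s\ge\cosh^2(s/2)$ give

$$(t_1-t_2)(\sinh t_1-\sinh t_2)\ge\Big(\int_{t_2}^{t_1}\cosh\frac s2\,ds\Big)^2=4(d^T\phi)^2,\qquad\phi_i=\sinh\frac{e_i}2.$$

Consequently,

$$\tfrac12\sum\omega Wt\tanh(t/2)\ge2\phi^TA\phi\ge\frac2{a^2}\sum_iA_{ii}\phi_i^2=\frac1{a^2}\sum_iA_{ii}(\cosh e_i-1).$$

Also $\sum\omega W\le2\sum_iA_{ii}\cosh e_i$ and $16\tau^2=1/(9a^2)$. Combining these facts with (10) and (11),

$$\Sigma\ge\frac1{a^2}\sum_iA_{ii}\Big(\frac89\cosh e_i-1\Big)\ge\frac1{a^2}\Big(\frac49\,\mu\exp\|e\|_\infty-nL\Big)>0.\qquad∎$$

### E. Proof of Theorem 1

Let $x^\circ=\Pi_{\mathcal I}[x^\star]$ and $z=\bar x+s(\bar x)\circ\xi$. Since $x^\star\in B$ and $\rho_i\le R/2$, both $\|x^\circ-x^\star\|_\infty$ and $\|z-\bar x\|_\infty$ are at most $\sigma R$. Put $\ell=24a\sigma R$ and

$$e=\frac{\bar x-x^\circ}{\ell},\qquad u=\frac{z-\bar x+x^\circ-x^\star}{\ell},\qquad A=\int_0^1H\big(x^\star+t(z-x^\star)\big)\,dt.$$

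The vector $e$ is deterministic, and $\|u\|_\infty\le\tau=1/(12a)$. The segment of integration lies in $B$, and the matrix hypotheses of Lemma 5 are preserved by averaging. So $A$ satisfies them for every value of $\xi$. With $y=A(e+u)$, we have $\ell y=\nabla f(z)-\nabla f(x^\star)$. Since $\mathbb E\xi_i=0$ and $|\xi_i|\le1$,

$$\ell\,\mathbb Ey_i=\bar g_i-\nabla_if(x^\star),\qquad w_i(\bar x,\bar x)\le\ell\,\mathbb E|y_i|.$$

Suppose $e_i>0$. Then $\bar x_i>c_i-\rho_i$, so (5) gives $\bar g_i\le\rho_im_i=\theta w_i$. Moreover $x_i^\circ<c_i+\rho_i$, which implies $x_i^\star<c_i+\rho_i$. Thus $x_i^\star$ can be increased within $\mathcal X_i$, and optimality gives $\nabla_if(x^\star)\ge0$. Therefore $\mathbb Ey_i\le\theta\,\mathbb E|y_i|$.

Symmetrically, $e_i<0$ implies $-\mathbb Ey_i\le\theta\,\mathbb E|y_i|$. As $\theta\le\tau$, in all cases

$$\sinh(e_i)\,\mathbb Ey_i\le\tau\cosh(e_i)\,\mathbb E|y_i|.$$

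Summing over $i$ gives $\mathbb E\Sigma\le0$. Lemma 5 then forces $\|e\|_\infty<\ln(4nL/\mu)\le q$. Hence

$$\|\bar x-x^\star\|_\infty\le24aq\sigma R+\sigma R\le25aq\sigma R.\qquad∎$$

### F. Proof of Theorem 2

*Error in one evaluation of $M_{x,p}$.* Interpolate linearly between the exact and estimated values of $(g_i,m_i)$. The denominator stays at least $m_i/2\ge8\theta^2\mu$. As in Appendix B, only points where the ratio has absolute value at most $\rho_i$ contribute. By (6), the error is at most

$$\frac{\theta\cdot\theta\eta\mu R}{8\theta^2\mu}+\rho_i\,\frac{\eta m_i/8}{m_i/2}\le\frac{\eta R}4.$$

*Error in one step.* Let $(x^+,p^+,v^+)$ be the ideal step from the current state, and let $(x',p',v')$ be the computed one. By Lemma 2,

$$\|v'-v^+\|_\infty\le2^{-J}R+\eta R/2=\eta R.$$

Thus $\|x'-x^+\|_\infty\le\theta\eta R$. By (6) and (8),

$$\|p'-p^+\|_\infty\le\theta(4\theta L\eta R+\theta\eta\mu R)\le2\theta\eta LR.$$

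The function $\nabla_if$ varies by at most $2LR$ on $B$, so $|g_i(x,v)-\bar g_i|\le2LR$ for all $x,v\in\mathcal I$. It follows that

$$|U(x',p')-U(x^+,p^+)|\le2nLR\|x'-x^+\|_\infty+nR\|p'-p^+\|_\infty\le4\theta\eta nLR^2.$$

By (1) and Lemma 3,

$$U(x',p')\le(1-\theta)U(x,p)+\theta\mu R^2/256.\tag{12}$$

*Initial value.* Taylor's theorem, $\mathbb E\xi=0$, and Jensen's inequality give

$$\Psi(c,v)\le f(c)+nLR^2/4\le\Psi(c,\bar x)+nLR^2/4.$$

The Hessian of $\Psi(\cdot,\bar x)$ is at most $2LI$, so

$$\Psi(c,\bar x)-\Psi(\bar x,\bar x)-\langle\bar g,c-\bar x\rangle\le nLR^2/4.$$

Therefore $U(c,0)\le nLR^2/2\le2^{q-3}\mu R^2$.

*Conclusion.* Since $(1-\theta)^N\le2^{-q-5}$, iterating (12) shows that the final state has $U\le\mu R^2/128$. Lemma 3 gives $\|x-\bar x\|_\infty\le R/8$, and Theorem 1 then gives $\|x-x^\star\|_\infty\le R/4$. ∎

### G. Proof of Lemma 4

Processor $j$ advances beyond counter $l$ only after seeing a counter of at least $l$ from each neighbor. Hence $l_j\le l_i+1$ always holds for neighbors $i$ and $j$. When $i$ executes round $l_i$, its stored message from $j$ therefore has counter $l_i$ or $l_i+1$. In either case the message contains $\pi_j(l_i)$. The first claim follows by induction on the round.

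After one cycle, every processor holds a message from each neighbor. Suppose all counters and stored counters are at least $t-1$ after cycle $t$. Any processor still at $t-1$ then passes the test in step 1 at its next computation. So every message sent in cycle $t+1$ has counter at least $t$, and one such message crosses every directed link before that cycle ends. ∎

### H. Proofs of Theorem 3 and Corollary 1

Let $S=\sum_{r\le P}\sqrt{\kappa_r}$, and consider any epoch $T\ge S$. Then $T\ge P$. Since $\kappa_r$ is nonincreasing, $r\sqrt{\kappa_r}\le S\le T$ for $r\le P$. Also $\kappa_r\le L/\mu\le2^q$. Hence the guess in (7) is at least $\sqrt{\kappa_r}$ for all $r\le P$.

The box $B_{r-1}$ has sides at most $2^{1-r}D$. If it contains $x^\star$, then $\kappa(x)\le\kappa_r$ on it, and Theorem 2 gives $x^\star\in B_r$ for $r\le P$. By induction, $x^\star\in B_P$. Since $B_T\subseteq B_P$, each estimate produced by this epoch has error at most $2^{-P}D$.

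The guesses in epoch $T$ sum to at most

$$\int_0^T\min\{T/t,2^q\}\,dt=T(1+q\ln2).$$

The epoch therefore takes $O(q^5T)$ rounds, and the first epoch with $T\ge S$ ends within $O(q^5S)$ rounds of the start. By Lemma 4, after $O(q^5S)$ cycles every estimate and every stored copy comes from that epoch or a later one. The error bound is coordinatewise, so the processors need not be in the same epoch.

For the last claim of Theorem 3, take $P=\lfloor\mathrm{ops}(k)/(Cq^5\sqrt\kappa)\rfloor$. If $P=0$, use the trivial bound $D$.

For Corollary 1, let $Y_r$ be the $r$th summand in its definition of $S$. Phase $r$ takes $O(aq^4)=O(T/r)$ rounds. If $T/r\ge Y_r$, then $a\ge\sqrt{\kappa_r}$ and (1) holds for that phase. The sequence $Y_r$ is nonincreasing, so $T\ge S$ ensures this for every $r\le P$. All other phases remain well defined because $w_i>0$, and they return nested boxes. The preceding argument now applies, with $O(T\log2T)$ rounds in epoch $T$. ∎

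### I. Proof of Theorem 4

Processor $i$ draws independent copies of $(\xi_j)_{j\in\mathcal V_i\cup\{i\}}$ and averages the two quantities

$$\nabla_if(z)\qquad\text{and}\qquad\tfrac12\xi_i\big[\nabla_if(z)-\nabla_if(z-2s_i\xi_i\mathbf 1_i)\big].$$

The first has mean $g_i$ and lies in an interval of length $2LR$. The second has mean $w_i$, by symmetry of $\xi_i$, and almost surely lies in $(0,s_iL]$.

By Lemma 1, $w_i\ge s_i\mu/(8q)$. For both quantities, the tolerance in (6) divided by the length of the range is therefore at least $\theta\eta\mu/(2L)$. Since $a\le2^q$ in (7), this ratio is at least $2^{-O(q)}$.

Apply Hoeffding's inequality conditionally on the earlier rounds, and use $n\le2^q$. With $2^{O(q)}\log((l+2)/\zeta)$ samples, the probability that any processor violates (6) in round $l$ is at most $\zeta/(l+2)^2$. These probabilities sum to less than $\zeta$. On the complementary event, apply Theorem 3 with $P=\lceil\log_2(D/\epsilon)\rceil$. ∎

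### J. Proof of Theorem 5

Set $\omega=1$ in case 1 and $\omega=1/2$ in case 2, and let $b=(1-\chi)(\chi^{-1}-\omega)$. In both cases $\chi\ge1/2$ and

$$2/(\kappa_0-1)\le b\le\chi^{-1}-1\le1.$$

Put $b_i=\omega^{i-1}b$ for $i<n$ and $b_n=\omega^{n-1}(\chi^{-1}-1)$. Define the symmetric matrix $A$ by

$$x^TAx=\sum_{i<n}\omega^i(x_i-x_{i+1})^2+\sum_ib_ix_i^2.$$

This matrix is diagonally dominant and satisfies $x^TAx\ge\sum_ib_ix_i^2$. Also $A_{ii}/b_i\le1+2/b\le\kappa_0$. So $\kappa\le\kappa_0$, and we may take $L=3$ and $\mu=\omega^{t+1}b$. This gives the stated bounds on $L/\mu$.

Let $y_i=\chi^{i-1}$. Direct substitution shows that $(Ay)_i=0$ for all $i\ge2$. The objectives

$$f^\pm(x)=\tfrac12x^TAx\mp x^TAy$$

have minimizers $\pm y\in\mathcal X$, and they differ only in their first partial derivative.

In $t$ synchronous cycles, information crosses at most $t$ edges. Processor $n$ is at distance $t+1$ from processor 1, so its output has the same distribution under $f^+$ and $f^-$. The correct outputs are $\pm\chi^{t+1}$. On one of the two instances, its error is therefore at least $\chi^{t+1}$ with probability at least $1/2$. ∎
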